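\documentclass[11pt,letterpaper]{article}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amsmath,amssymb,amsthm}\allowdisplaybreaks
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}

\title{The Price of Unknown Delay and Memory in Adversarial Bandits\\ with Composite Anonymous Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $K$-armed adversarial bandits in which losses have memory $m$, a non-oblivious adversary spreads each loss over $d$ rounds, and only aggregates are observed. For unknown $m$ and $d$, Wan, Sun and Zhang bounded the policy regret by $\tilde{\cO}((m+d)K^{1/3}T^{2/3})$, and they proved a lower bound of $\Omega(K^{1/3}T^{2/3}/\log T)$. We improve both bounds by polynomial factors. Without knowing $m$ or $d$, our algorithm has policy regret $\tilde{\cO}(\sqrt{m+d}\,K^{1/3}T^{2/3})$, and $\tilde{\cO}((m^{1/3}+d^{1/2})K^{1/3}T^{2/3})$ when $m\le\sqrt{T/K}$. For known $d\ge2$ and $m\le d$, we show that the minimax regret is $\Theta(\min\{T,(dK)^{1/3}T^{2/3}\})$, with no logarithmic gap. Both results come from a trade-off that we determine up to logarithmic factors: among learners with regret of order $B$ in the classical bandit problem, the best possible policy regret is $B+T\sqrt{(d-1)K/B}+(mK)^{1/3}T^{2/3}+mKT/B$, capped at $T$. One algorithm attains it for all $m$ and $d$ at once.
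\end{abstract}

\section{Introduction}
In the adversarial multi-armed bandit problem, a learner pulls one of $K$ arms in each of $T$ rounds and sees the loss of that arm only. If the losses are fixed in advance and reported at once, the minimax regret against the best arm is $\Theta(\sqrt{KT})$ \cite{ACFS02,AB09}. Both assumptions can fail in applications. The response to an advertisement depends on what was shown recently, and it arrives gradually, mixed with the responses to other advertisements.

The second effect is modeled by \emph{composite anonymous feedback} \cite{CGM18}. Each loss is divided among $d$ consecutive rounds, and the learner sees only the total that falls due in the current round. If the losses and their division are both oblivious, the regret is $\tilde\Theta(\sqrt{dKT})$ \cite{CGM18}. Wang, Wang and Huang \cite{WWH21} let the division react to the learner and obtained regret $\cO((d+\sqrt{K\log K})T^{2/3})$ without knowing $d$. Wan, Sun and Zhang \cite{WSZ22} also let each loss depend on the previous $m$ actions. Their main theorem, applied to an optimal bandit algorithm, shows that batches of length $\tau$ give policy regret
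\begin{equation}\label{eq:batch}
\cO\big(\sqrt{KT\tau}+(m+d-1)T/\tau\big).
\end{equation}
This is $\cO((m+d)K^{1/3}T^{2/3})$ for a batch length that ignores $m$ and $d$, and $\cO((m+d)^{1/3}K^{1/3}T^{2/3})$ for a tuned one. They also proved a lower bound of $\Omega(K^{1/3}T^{2/3}/\log T)$, which does not grow with $d$.

These results identify the exponent of $T$ but leave two questions open. What is the minimax rate as a function of the delay? And how much must a learner lose by not knowing $m$ and $d$, which the feedback does not reveal?

\paragraph{Contribution.} We answer the first question up to constants and the second up to logarithmic factors. Suppose a learner must have regret of order $B\in[\sqrt{KT},T]$ in the classical problem, where $m=0$ and $d=1$. We show that its best possible policy regret for general $(m,d)$ is
\begin{equation}\label{eq:frontier}
\tilde\Theta\left(\min\left\{T,\ B+T\sqrt{\frac{(d-1)K}{B}}+(mK)^{1/3}T^{2/3}+\frac{mKT}{B}\right\}\right).
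\end{equation}
The upper bound (Theorem~\ref{thm:upper}) holds for a single algorithm whose only inputs are $B$, $K$ and $T$. The lower bound (Theorem~\ref{thm:lower}) holds for every learner. We highlight three consequences.
\begin{itemize}
\item \emph{Unknown parameters.} Take $B=K^{1/3}T^{2/3}$. Up to powers of $\log(m+d+1)$, the factor $m+d$ of \cite{WSZ22} drops to $\sqrt{m+d}$, and to $m^{1/3}+d^{1/2}$ if $m\le\sqrt{T/K}$. In this range unknown memory costs only logarithmic factors, while unknown delay necessarily raises the exponent of $d$ from $1/3$ to $1/2$.
\item \emph{Known parameters.} For $d\ge2$ and $m\le d$, the minimax regret is $\Theta(\min\{T,(dK)^{1/3}T^{2/3}\})$. The new half is the lower bound, which gains a factor $d^{1/3}\log T$ over \cite{WSZ22}.
\item \emph{Keeping the classical rate.} One learner has regret $\cO(\sqrt{KT})$ in the classical problem and policy regret $\tilde{\cO}(K^{1/3}T^{2/3})$ for every constant memory without delay. For a constant delay $d\ge2$, the best rate compatible with $\cO(\sqrt{KT})$ is $\tilde\Theta(K^{1/4}T^{3/4})$.
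\end{itemize}

\paragraph{More Related Work.} Aggregated anonymous feedback was introduced for stochastic bandits in \cite{PASG18}. Policy regret and its control by batching are due to \cite{ADT12}. The lower bound of \cite{WSZ22} uses the multi-scale random walk developed for switching costs in \cite{DDKP14}. Gan \cite{Gan26} recently showed that the minimax regret with switching costs is $\Theta((T/\log T)^{2/3})$ for fixed $K$. Our lower bound therefore shows that a non-oblivious delay of one round is strictly more harmful than a unit switching cost.

Our algorithm borrows several ideas. Sampling base learners with fixed probabilities and testing one against another follows adversarial regret balancing \cite{PDG22}. Paying for a change of parameters with negative regret appears in \cite{ALNS17}, and our restart rule is closest to the credit rule of Zhang \cite{Zha26} for switching regret. Randomly placed exploration intervals with a warm-up period appear in \cite{CDS13}. Our lower bound keeps the idea of \cite{WSZ22} of hiding the gap between arms in the undelivered loss. Its comparison of two environments follows the usual pattern for Pareto lower bounds \cite{Lat15,MZ21}.

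\section{Model Setting}
We use the model of \cite{WSZ22} with $K\ge2$ arms and a known horizon $T\ge K$. The learner may randomize. Its action in round $t$ is $a_t\in[K]$, and $A_t=(a_1,\dots,a_t)$. The symbols $\cO$, $\Omega$ and $\Theta$ hide absolute constants only, and a tilde also hides logarithmic factors.

\paragraph{Adversary setting.} Before the game, the adversary fixes functions $l_t:[K]^t\to[0,1]$, and the learner incurs $l_t(A_t)$ in round $t$. The losses have \emph{memory $m$} if $l_t(A_t)$ depends only on the actions $a_s$ with $s\ge t-m$. Oblivious losses have memory $0$.

\paragraph{Delay setting.} The adversary also fixes nonnegative functions $l_t^{(0)},\dots,l_t^{(d-1)}$ with sum $l_t$. They may depend on all of $A_t$. After round $t$ the learner observes only
\[
o_t=\sum_{s=0}^{d-1}l_{t-s}^{(s)}(A_{t-s}),
\]
where terms with $t-s\le0$ vanish. We call this an \emph{$(m,d)$-adversary} and put $D=m+d-1$.

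\paragraph{Policy regret.} Let $c_t(a)=l_t(a,\dots,a)$. The policy regret is
\[
R_T^{policy}=\sum_{t=1}^Tl_t(A_t)-\min_{a\in[K]}\sum_{t=1}^Tc_t(a).
\]
For a learner $\pi$, let $\cR_{m,d}(\pi)$ be the supremum of $\E[R_T^{policy}]$ over all $(m,d)$-adversaries. It is nondecreasing in $m$ and $d$, and it is at most $T$. By \cite[Theorem 5.1]{ACFS02}, every learner satisfies
\begin{equation}\label{eq:classical}
\cR_{0,1}(\pi)\ge\sqrt{KT}/20 .
\end{equation}

An observation can exceed $1$, so our algorithm carries any excess forward. It works with
\[
x_t=\min\Big\{1,\ \sum_{s\le t}o_s-\sum_{s<t}x_s\Big\}\in[0,1].
\]

\begin{lemma}\label{lem:smooth}
For all $t$, $0\le\sum_{s\le t}(l_s(A_s)-x_s)\le d-1$. If arm $a$ is played throughout an interval $I$, then $|\sum_{t\in I}(x_t-c_t(a))|\le D$. The bound improves to $d-1$ if $a$ is also played in the $m$ rounds before $I$.
\end{lemma}
\begin{proof}
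Let $G_t$ be the first sum, with $G_0=0$. The definition of $x_t$ gives
\[
G_t=\max\Big\{G_{t-1}+l_t(A_t)-1,\ \sum_{s\le t}(l_s(A_s)-o_s)\Big\}.
\]
The second entry is the undelivered loss. It comes from the last $d-1$ rounds, so it lies in $[0,d-1]$. The first claim follows by induction, and it implies $|\sum_{t\in I}(x_t-l_t(A_t))|\le d-1$. Finally, $l_t(A_t)=c_t(a)$ whenever $a_{t-m}=\dots=a_t=a$. This fails in at most $m$ rounds of $I$, and in none under the extra assumption.
\end{proof}

\section{Upper Bound}
Long batches give reliable feedback, but using them all the time is wasteful when $m$ and $d$ are small. Our wrapper spends most rounds on a bandit algorithm with short batches. On sparse random sets of rounds it runs further copies with longer and longer batches. If one of them does much better than the learner as a whole, the wrapper restarts with a longer basic batch.

Two bounds drive the analysis. Until a restart, the learner is not far behind any copy, including those whose batches are long enough to be reliable. And once the basic batch is itself long enough, the improvement that causes a restart pays for the next epoch.

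Since restarts happen at random times, we need a black box whose regret is controlled over all prefixes. The following lemma combines standard tools, and we prove it in the Appendix.

\begin{lemma}\label{lem:box}
For every $n$ there is a $K$-armed bandit algorithm $\cB$ with the following property. Suppose it plays $z_1,\dots,z_n$ with immediate feedback against vectors $v_j\in[0,1]^K$, where $v_j$ may depend on $z_1,\dots,z_{j-1}$. Then for every fixed arm $y$,
\[
\E\Big[\max_{0\le J\le n}\sum_{j\le J}\big(v_j(z_j)-v_j(y)\big)\Big]\le5\sqrt{Kn}.
\]
\end{lemma}

\paragraph{The schedule.} Each epoch has an integer basic batch length $\tau\le T$. We number its rounds from $1$ and plan for $T$ of them, although fewer may be played. Put
\[
h_k=2^k\tau,\qquad M_0=1,\qquad M_k=2^{k+2}k^3\ \ (k\ge1),\qquad H_k=M_kh_k,\qquad n_k=\lceil T/H_k\rceil .
\]
The \emph{levels} are $k=0,\dots,L$, where $L$ is the largest index with $H_L\le T$. Level $k$ divides time into $n_k$ consecutive \emph{frames}, each made of $M_k$ \emph{cells} of $h_k$ rounds. In each frame it chooses one cell, the \emph{probe}, uniformly and independently of all other choices. For $k\ge1$, the cell just before the probe is the \emph{warm-up}. This is read cyclically: if the probe is the first cell of the frame, the warm-up is the last. After these choices, all frames and cells are intersected with $[T]$.

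A level \emph{claims} its probes and warm-ups, so level $0$ claims every round. Each round is \emph{owned} by the highest level that claims it. Let $F_k$ be the set of rounds claimed by no level above $k$. It is a union of level-$k$ cells. Let $P_k$ and $P_k'$ be the sets of rounds of $F_k$ that lie in probes and in warm-ups of level $k$, with $P_0'=\emptyset$. The sets $P_k,P_k'$ for $0\le k\le L$ partition $[T]$. For every $t\in[T]$,
\[
f_k:=\PP(t\in F_k)=\prod_{i=k+1}^L\Big(1-\frac2{M_i}\Big)\ge\frac12,
\qquad q_k:=\PP(t\in P_k)=\frac{f_k}{M_k}.
\]

\begin{algorithm}[ht]
\caption{Multi-scale wrapper $\pi_B$}\label{alg:main}
\begin{algorithmic}[1]
\Require number of arms $K$, horizon $T$, target $B\in[\sqrt{KT},T]$
\State $\tau\gets\lceil B^2/(KT)\rceil$
\While{rounds remain}\Comment{one epoch}
  \State $\beta\gets\sqrt{KT\tau}$; draw a new schedule; $Z_k\gets0$ for $1\le k\le L$
  \State start independent copies $\cB_0,\dots,\cB_L$ of $\cB$ with horizons $n_0,\dots,n_L$
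  \For{$t=1,2,\dots$ while rounds remain}
    \State each $\cB_k$ whose frame begins at $t$ draws its arm for that frame
    \State play the arm of the level that owns $t$, and compute $x_t$
    \State each $\cB_k$ whose frame $I$ ends at $t$ receives the loss $h_k^{-1}\sum_{s\in I\cap P_k}x_s$
    \State $Z_k\gets Z_k+(q_k-\I[t\in P_k])\,x_t$ for $1\le k\le L$
    \If{$Z_k\ge500\beta$ for some $1\le k\le L$}\Comment{alarm}
      \State $\tau\gets4\tau$ and end the epoch
    \EndIf
  \EndFor
\EndWhile
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} gives the wrapper. The values $x_t$ are computed from the whole game and are not reset between epochs. An alarm requires $H_1=16\tau\le T$, so the condition $\tau\le T$ is preserved.

\begin{theorem}\label{thm:upper}
Let $\sqrt{KT}\le B\le T$. For all $m\ge0$ and $d\ge1$, with $\rho=DKT^2/B^3$ and $\lambda=\log_2(2+\rho)$,
\[
\cR_{m,d}(\pi_B)=\cO\left(B+\lambda^{3/2}\,T\sqrt{\frac{(d-1)K}{B}}+\lambda^3(mK)^{1/3}T^{2/3}+\lambda^3\,\frac{mKT}{B}\right).
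\]
\end{theorem}

Fix an $(m,d)$-adversary and an arm $y$ that minimizes $\sum_tc_t(y)$ over the whole game. Neither $y$ nor the numbers $c_t(a)$ are random. We first study one epoch, conditionally on the history before it. Extend the game by zero losses, and let the epoch run for all $T$ planned rounds with alarms ignored. The real epoch is a prefix of this run. Let $\nu$ be its length.

For $S\subseteq[T]$ and $0\le t\le T$, define
\begin{gather*}
r(S,t)=\sum_{s\in S,\,s\le t}(x_s-c_s(y)),\qquad r(t)=r([T],t),\qquad
\xi_k(t)=\sum_{s\le t}(\I[s\in P_k]-q_k)\,c_s(y),\\
X_k=\max_tr(P_k,t),\qquad X_k'=\max_tr(P_k',t),\qquad \xi^*=\max_{1\le k\le L}\max_t|\xi_k(t)|.
\end{gather*}
The last three quantities are nonnegative, with $\xi^*=0$ if $L=0$. The test statistic after round $t$ is
\begin{equation}\label{eq:Z}
Z_k(t)=q_k\,r(t)-r(P_k,t)-\xi_k(t).
\end{equation}
Let $\sigma_k=h_k\sqrt{n_k}$. Since $n_k\le2T/H_k$, we have $K\sigma_0^2\le2\beta^2$ and $K\sigma_k^2\le\beta^2/(2k^3)$ for $k\ge1$. Also $H_k\ge4^{k+1}\tau$ for $k\ge1$. Hence
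\begin{equation}\label{eq:sums}
\sum_{k=0}^L\sqrt K\sigma_k\le4\beta,\qquad\sum_{k=0}^Ln_k\le\frac{3T}{\tau}.
\end{equation}
Write $z_k(s)$ for the arm held by $\cB_k$ in round $s$. The next lemma says that probes and warm-ups are representative samples of time.

\begin{lemma}\label{lem:sample}
Let $1\le k\le L$ and $S\in\{P_k,P_k'\}$. Let either $g_s=c_s(y)$ for all $s$, or $g_s=c_s(z_k(s))-c_s(y)$ for all $s$. Then
\begin{equation}\label{eq:sample}
\E\max_t\Big|\sum_{s\le t}\Big(\I[s\in S]-\frac{\I[s\in F_k]}{M_k}\Big)g_s\Big|\le4\sigma_k.
\end{equation}
Moreover, $\E[\xi^*]\le32\beta$.
\end{lemma}
\begin{proof}
Condition on the schedules of the other levels and on the random seeds of all copies. Reveal the probes of level $k$ one frame at a time. The arm of $\cB_k$ in a frame is determined by the probes of the earlier frames, and hence so are the $g_s$ in that frame.

The sum of $\I[s\in F_k]g_s$ over any one cell lies in $[-h_k,h_k]$. The contribution of a frame to \eqref{eq:sample} is this sum for a uniformly random cell, minus its mean. This holds for warm-ups too, by the cyclic convention. The contributions are therefore martingale differences with variance at most $h_k^2$. Doob's $L^2$ inequality bounds the expected maximum over ends of frames by $2h_k\sqrt{n_k}$. An unfinished frame adds at most $2h_k$. This proves \eqref{eq:sample}.

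For the second claim, write $\I_S$ for the indicator function of $S$, and let $\phi_k=\I_{P_k}-\I_{F_k}/M_k$ and $\phi_k'=\I_{P_k'}-\I_{F_k}/M_k$. Then $\I_{F_L}-f_L=0$, and
\[
\I_{F_{k-1}}-f_{k-1}=\Big(1-\frac2{M_k}\Big)(\I_{F_k}-f_k)-\phi_k-\phi_k',
\qquad
\I_{P_k}-q_k=\phi_k+\frac{\I_{F_k}-f_k}{M_k}.
\]
So each $\I_{P_k}-q_k$ is a linear combination of the $\phi_i$ and $\phi_i'$ with coefficients in $[-1,1]$. By \eqref{eq:sample} and \eqref{eq:sums}, $\E[\xi^*]\le8\sum_i\sigma_i\le32\beta$.
\end{proof}

We now bound the regret of each level on the rounds it owns.

\begin{lemma}\label{lem:level}
For $0\le k\le L$,
\[
\E[X_k]\le6\sqrt K\sigma_k+Dn_k,\qquad \E[X_k']\le14\sqrt K\sigma_k+3Dn_k.
\]
If $k\ge1$ and $h_k\ge m$, then also $\E[X_k]\le6\sqrt K\sigma_k+(d-1+3m/M_k)\,n_k$.
\end{lemma}
\begin{proof}
Condition on the whole schedule and on the seeds of the other copies. Let $z_j$ be the arm of $\cB_k$ in its $j$-th frame $I_j$. The loss it receives for that frame is a function of $z_1,\dots,z_j$ with values in $[0,1]$. Varying the last argument defines a vector $v_j$ as in Lemma~\ref{lem:box}. The set $I_j\cap P_k$ is empty or an interval on which $z_j$ is played. Lemma~\ref{lem:smooth}, applied to the run with $z_j=y$, gives
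\begin{equation}\label{eq:bias}
h_kv_j(y)\le\sum_{s\in I_j\cap P_k}c_s(y)+\theta_j
\end{equation}
with $\theta_j=D$. An unfinished frame adds at most $h_k$ to $r(P_k,t)$, so
\[
X_k\le h_k\max_J\sum_{j\le J}(v_j(z_j)-v_j(y))+\sum_j\theta_j+h_k.
\]
Thus $\E[X_k]\le6\sqrt K\sigma_k+\sum_j\E[\theta_j]$, which is the first bound.

Suppose $k\ge1$ and $h_k\ge m$. Call a frame \emph{bad} if its probe is its first cell or its warm-up is claimed by a higher level. Since $M_{i+1}\ge2M_i$, this has probability at most $1/M_k+\sum_{i>k}2/M_i\le3/M_k$. In any other frame with $I_j\cap P_k\neq\emptyset$, arm $z_j$ is played in the $h_k\ge m$ rounds before the probe. So \eqref{eq:bias} holds with $\theta_j=d-1+m\,\I[I_j\text{ is bad}]$, which gives the last bound.

It remains to bound $X_k'$ for $k\ge1$. Let $g(S,t)=\sum_{s\in S,\,s\le t}(c_s(z_k(s))-c_s(y))$. For $S\in\{P_k,P_k'\}$, Lemma~\ref{lem:smooth} applied in each frame gives $|r(S,t)-g(S,t)|\le Dn_k$. Hence
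\[
X_k'\le X_k+2Dn_k+\max_t|g(P_k',t)-g(P_k,t)|.
\]
By \eqref{eq:sample}, the last term has expectation at most $8\sigma_k$.
\end{proof}

These estimates give the two bounds on an epoch described above.

\begin{lemma}\label{lem:epoch}
\emph{(a)} For every integer $k\ge1$ such that $u=2^k\beta$ is at least $mKT/\beta$,
\[
\E[r(\nu)]\le\cO\Big(k^3u+\frac{(d-1)KT^2}{\beta u}+\frac{mKT^2}{u^2}\Big).
\]
\emph{(b)} If $\beta^3\ge DKT^2$, then $\E[r(\nu)]\le250\beta-500\beta\,\PP(\text{the epoch ends with an alarm})$.
\end{lemma}
\begin{proof}
(a) If $k>L$, then $4k^3u=M_k\beta\ge\sqrt{H_kT}>T\ge r(\nu)$ and we are done. Let $k\le L$. Since $\tau=\beta^2/(KT)$, the assumption says that $h_k\ge m$. The statistic $Z_k$ is below $500\beta$ before round $\nu$ and grows by at most $1$ per round. So \eqref{eq:Z} gives
\[
q_k\,r(\nu)\le501\beta+X_k+\xi^*.
\]
Take expectations, and use $1/q_k\le2M_k$, Lemma~\ref{lem:sample}, the last bound of Lemma~\ref{lem:level} and \eqref{eq:sums}:
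\[
\E[r(\nu)]\le2M_k\Big(557\beta+\frac{2T}{H_k}\Big(d-1+\frac{3m}{M_k}\Big)\Big)
=1114M_k\beta+\frac{4(d-1)T}{h_k}+\frac{12mT}{H_k}.
\]
Now substitute $M_k\beta=4k^3u$, $h_k=\beta u/(KT)$ and $H_k\ge4^k\tau=u^2/(KT)$.

(b) Let $Y=\xi^*+\sum_{k=0}^L(X_k+X_k')$. The assumption says that $DT/\tau\le\beta$. By Lemmas~\ref{lem:sample} and~\ref{lem:level} and \eqref{eq:sums},
\[
\E[Y]\le32\beta+80\beta+12DT/\tau\le124\beta.
\]
The sets $P_k,P_k'$ partition the rounds, so $r(\nu)\le Y$. If level $k$ raises the alarm, then \eqref{eq:Z} gives
\[
r(P_k,\nu)\le q_k\,r(\nu)+\xi^*-500\beta\le Y+\xi^*-500\beta,
\]
while the other parts of the partition contribute at most $Y-\xi^*$. In every case $r(\nu)\le2Y-500\beta\,\I[\text{alarm}]$. Taking expectations proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:smooth}, the policy regret exceeds the sum of $r(\nu)$ over the epochs by at most
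\[
\min\{T,d-1\}\le\sqrt{T(d-1)}\le T\sqrt{(d-1)K/B}.
\]
Epoch $e=0,1,\dots$ uses $\beta_e=2^e\beta_0$, where $B\le\beta_0\le\sqrt2B$. Let $p_e$ be the probability that it starts. Let $e^*$ be the least $e\ge0$ with $\beta_e^3\ge DKT^2$. Then
\[
e^*\le2\lambda,\qquad\sum_{e<e^*}\beta_e\le\beta_{e^*}\le2\max\{B,(DKT^2)^{1/3}\}.
\]
Epoch $e+1$ starts only after an alarm in epoch $e$. By Lemma~\ref{lem:epoch}(b), the epochs $e\ge e^*$ contribute at most
\[
250\sum_{e\ge e^*}(\beta_ep_e-\beta_{e+1}p_{e+1})\le250\beta_{e^*}.
\]
For $e<e^*$, apply Lemma~\ref{lem:epoch}(a) with the least $k\ge1$ for which $u=2^k\beta_e$ is at least
\[
u_e=\max\Big\{\lambda^{-3/2}\,T\sqrt{(d-1)K/\beta_e},\ \ \lambda^{-1}(mKT^2)^{1/3},\ \ mKT/\beta_e\Big\}.
\]
Since $B\le\beta_e$ and $B\le T$, we have $u_e/\beta_e\le\max\{\rho^{1/2},\rho^{1/3},\rho\}\le2^\lambda$. Hence $k\le2\lambda$. Either $k=1$ or $u<2u_e$, so $k^3u\le2\beta_e+16\lambda^3u_e$. Epoch $e$ therefore contributes at most
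\[
\cO\Big(\beta_e+\lambda^{3/2}\,T\sqrt{(d-1)K/\beta_e}+\lambda^2(mKT^2)^{1/3}+\lambda^3mKT/\beta_e\Big).
\]
Sum this over $e<e^*$. The third term occurs at most $2\lambda$ times, and the others form geometric series. The total over all epochs is at most the claimed bound plus $\cO((DKT^2)^{1/3})$. This last term is absorbed, because
\[
(DKT^2)^{1/3}\le(mKT^2)^{1/3}+B^{1/3}\big(T\sqrt{(d-1)K/B}\big)^{2/3}
\le(mKT^2)^{1/3}+B+T\sqrt{(d-1)K/B}.\qedhere
\]
\end{proof}

With $B=\sqrt{KT\tau}$, the batching bound \eqref{eq:batch} reads $\cO(B(1+\rho))$. Theorem~\ref{thm:upper} gives
\begin{equation}\label{eq:sqrt}
\cR_{m,d}(\pi_B)=\cO\big(B(1+\lambda^{3/2}\sqrt\rho)\big).
\end{equation}
Indeed, its third term is at most $\lambda^3\rho^{1/3}B=\cO(B(1+\sqrt\rho))$. Its fourth term may be capped at $T$, and $\min\{T,\lambda^3mKT/B\}\le\lambda^{3/2}T\sqrt{mK/B}\le\lambda^{3/2}B\sqrt\rho$. So for every batch length our guarantee is at least as good as \eqref{eq:batch} up to a constant, and it is polynomially better for large $\rho$. We record two choices of $B$.

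\begin{corollary}
For $B=K^{1/3}T^{2/3}$ and all $m,d$,
\[
\cR_{m,d}(\pi_B)=\cO\big(\sqrt{m+d}\,\log^{3/2}(m+d+1)\,K^{1/3}T^{2/3}\big).
\]
If $m\le\sqrt{T/K}$, then also $\cR_{m,d}(\pi_B)=\cO\big((m^{1/3}+d^{1/2})\log^3(m+d+1)\,K^{1/3}T^{2/3}\big)$.
\end{corollary}
\begin{proof}
Here $\rho=D$, so the first bound is \eqref{eq:sqrt}. For the second, use Theorem~\ref{thm:upper} and note that $m\le\sqrt{T/K}$ implies $mKT/B\le(mK)^{1/3}T^{2/3}$.
\end{proof}

\begin{corollary}
For $B=\sqrt{KT}$ we have $\cR_{0,1}(\pi_B)=\cO(\sqrt{KT})$ and, for all $m,d$,
\[
\cR_{m,d}(\pi_B)=\tilde{\cO}\big(\sqrt{d-1}\,K^{1/4}T^{3/4}+(mK)^{1/3}T^{2/3}+(m+1)\sqrt{KT}\big).
\]
\end{corollary}

\section{Lower Bound}
We now show that every term of Theorem~\ref{thm:upper} is needed. The delay term is forced by oblivious losses, and the memory terms are forced without delay.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that every learner $\pi$ with $\cR_{0,1}(\pi)\le B$ satisfies, for all $d\ge2$ and $1\le m\le T$,
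\begin{align}
\cR_{0,d}(\pi)&\ge c\min\big\{T,\ T\sqrt{dK/B}\big\},\label{eq:lbd}\\
\cR_{m,1}(\pi)&\ge c\min\{T,\ mKT/B\},\label{eq:lbm}\\
\cR_{m,1}(\pi)&\ge c\min\big\{T,\ (mK)^{1/3}T^{2/3}/\log^{2/3}T\big\}.\label{eq:lbs}
\end{align}
\end{theorem}

The new statements are \eqref{eq:lbd} and \eqref{eq:lbm}. Bound \eqref{eq:lbs} is a rescaling of the known switching cost bound \cite{DDKP14,Gan26}, which we include to complete \eqref{eq:frontier}.

The idea is to divide time into blocks, each with one random loss level shared by all arms. One arm has a hidden advantage. Whatever the learner gains from it during a block is reported in the next block, spread evenly over the rounds, where it looks like a small shift of the new random level. A whole block thus yields just one noisy sample. To hide an advantage $\epsilon$, delay allows blocks of length about $d/\epsilon$, whereas memory allows length about $m$. This explains the different forms of \eqref{eq:lbd} and \eqref{eq:lbm}. The levels are independent and bounded, so no logarithm is lost.

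Section~\ref{sec:tools} bounds the effect of small shifts. Sections~\ref{sec:loss} and~\ref{sec:delay} construct the adversaries, and Section~\ref{sec:proof} completes the proof.

\subsection{Information Theoretic Tools}\label{sec:tools}
For probability measures with densities $p$ and $q$, let $\alpha=\int\sqrt{pq}$ be their Hellinger affinity. Le Cam's inequality bounds their total variation distance $\mathcal D_{TV}=\frac12\int|p-q|$ by $\sqrt{1-\alpha^2}$. We use the probability density
\[
\varphi(w)=4\cos^2\big(2\pi(w-\tfrac12)\big)\,\I\big[\tfrac14\le w\le\tfrac34\big].
\]

\begin{lemma}\label{lem:tv}
Let $\PP$ and $\mathbb Q$ have densities $\prod_{j=1}^n\varphi(v_j)$ and $\prod_{j=1}^n\varphi(v_j+\delta_j)$ on $\mathbb R^n$, where $\delta_j$ is a function of $v_1,\dots,v_{j-1}$. If $\sum_j\delta_j^2\le\Delta$ everywhere, then $\mathcal D_{TV}(\PP,\mathbb Q)\le\sqrt{40\Delta}$.
\end{lemma}
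\begin{proof}
We may assume $\Delta<1/40$. The function $g=\sqrt\varphi$ is Lipschitz on $\mathbb R$, and $\|g'\|_2^2=4\pi^2\le40$. So
\[
\alpha_j:=\int g(v)g(v+\delta_j)\,dv=1-\tfrac12\|g-g(\cdot+\delta_j)\|_2^2\ge1-20\delta_j^2>0.
\]
Integrating from the last coordinate to the first shows that $\prod_j\big(g(v_j)g(v_j+\delta_j)/\alpha_j\big)$ is a probability density. The affinity of $\PP$ and $\mathbb Q$ is the mean of $\prod_j\alpha_j$ under this density, so it is at least $1-20\Delta$. Le Cam's inequality gives the claim.
\end{proof}

\subsection{Construction of Loss Sequence}\label{sec:loss}
Fix $0<\epsilon\le1/64$ and an integer $b\ge1$. Divide the rounds into blocks of length $b$, the last of which may be shorter. Let $W_1,W_2,\dots$ be independent with density $\varphi$. For $i\in\{0,2,3,\dots,K\}$, let $N_j^i$ be the number of pulls of arm $i$ in block $j$, with $N_0^i=0$ and $N_j^0=0$. Let $T_i=\sum_jN_j^i$. In \emph{environment $i$}, the observation in a round $t$ of block $j$ is
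\begin{equation}\label{eq:signal}
o_t^i=W_j+\epsilon\,\I[a_t\ne1]-2\epsilon N_{j-1}^i/b\ \in[\tfrac18,1].
\end{equation}
Write $\PP_i$ and $\E_i$ for probability and expectation when the learner receives these observations.

For fixed $W$, environment $0$ is an oblivious loss sequence without delay, and the regret in it is $\epsilon\sum_{i\ge2}T_i$. We realize each environment $i\ge2$ in two ways.

\paragraph{Using memory.} Suppose $b\le T$. Take $l_t(A_t)=o_t^i$, with no delay. These losses have memory $2b-1$. Apart from the terms $W_j$, always playing $i$ costs $\epsilon T-2\epsilon(T-b)$, while the learner pays at least $\epsilon T_i-2\epsilon T_i$. Hence
\begin{equation}\label{eq:regm}
R_T^{policy}\ge\epsilon(T-T_i)-2\epsilon b.
\end{equation}

\paragraph{Using delay.} For $t$ in block $j$, take the oblivious loss
\begin{equation}\label{eq:loss}
l_t(a)=W_j+\epsilon\,\I[a\ne1]-2\epsilon\,\I[a=i]+4\epsilon\,\I[j=1]\ \in[0,1].
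\end{equation}
Arm $i$ beats every other arm by at least $\epsilon$ in each round, so
\begin{equation}\label{eq:regd}
R_T^{policy}\ge\epsilon(T-T_i).
\end{equation}
The last term of \eqref{eq:loss} gives the delay adversary an initial reserve of undelivered loss.

\subsection{Construction of Delay Adversary}\label{sec:delay}
We must divide the losses \eqref{eq:loss} so that the learner sees \eqref{eq:signal}. The division of $l_t$ may use $A_t$ but no later action. We achieve this by keeping the undelivered loss in a linearly decreasing profile over the next $d-1$ rounds.

\begin{lemma}\label{lem:split}
Let $d\ge2$ and $d\le b\le d/(64\epsilon)$. For each $i\ge2$ and each value of $W$, there is a $(0,d)$-adversary with losses \eqref{eq:loss} whose observations are \eqref{eq:signal} for every action sequence.
\end{lemma}
\begin{proof}
Let $Q_t=\sum_{s\le t}(l_s(a_s)-o_s^i)$, with $Q_t=0$ for $t\le0$. It is a function of $A_t$. In the first block its increments lie in $[2\epsilon,4\epsilon]$. Suppose $t$ is the $s$-th round of block $j\ge2$, and arm $i$ was pulled $n$ times in the first $s$ rounds of that block. Then
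\[
Q_t=4\epsilon b-2\epsilon\big((1-s/b)N_{j-1}^i+n\big).
\]
Since $N_{j-1}^i\le b$ and $n\le s$, we get $Q_t\in[2\epsilon b,4\epsilon b]$ for all $t\ge b$. Also $Q_t\ge Q_{t-1}-2\epsilon$ in every round. Therefore, for all $t$,
\begin{equation}\label{eq:Q}
0\le Q_t\le4\epsilon b,\qquad Q_t\ge(1-1/b)\,Q_{t-1}.
\end{equation}
Define
\[
l_t^{(0)}=o_t^i-\frac2dQ_{t-1},\qquad
l_t^{(s)}=\frac{2}{d(d-1)}\big((d-s)Q_t-(d-s-1)Q_{t-1}\big)\quad(1\le s\le d-1).
\]
By \eqref{eq:Q}, $l_t^{(0)}\ge\frac18-8\epsilon b/d\ge0$. The other components are nonnegative by \eqref{eq:Q} and $d-s\le b$. They sum to $Q_t-\frac{d-2}{d}Q_{t-1}$, so all $d$ components sum to $o_t^i+Q_t-Q_{t-1}=l_t(a_t)$. Finally, the delayed components that arrive in round $t$ telescope:
\[
\sum_{s=1}^{d-1}l_{t-s}^{(s)}=\frac{2}{d(d-1)}\sum_{s=1}^{d-1}\big((d-s)Q_{t-s}-(d-s-1)Q_{t-s-1}\big)=\frac2dQ_{t-1}.
\]
Adding $l_t^{(0)}$ gives the observation $o_t^i$.
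\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:proof}
A learner that does well in environment $0$ must neglect some arm $i$. We show that it then also neglects this arm in environment $i$.

\begin{lemma}\label{lem:miss}
Suppose $\cR_{0,1}(\pi)\le(K-1)b/(10240\,\epsilon)$. Then $\cR_{0,1}(\pi)\ge\epsilon T/8$, or some $i\ge2$ has $\E_i[T-T_i]\ge T/4$.
\end{lemma}
\begin{proof}
Let $R=\cR_{0,1}(\pi)$, which is positive by \eqref{eq:classical}, and assume $R<\epsilon T/8$. Put $N=4R/(\epsilon(K-1))$, so that $N<T/2$. Since $\epsilon\sum_{i\ge2}\E_0[T_i]\le R$, some $i\ge2$ has $\E_0[T_i]\le N/4$. By Markov's inequality, $\PP_0(T_i\le N)\ge3/4$.

Fix the learner's random seed. In environments $0$ and $i$, the observation minus $\epsilon\,\I[a_t\ne1]$ is constant on each block $j$. Call its value $V_j$. The actions in block $j$ are the same function of $V_1,\dots,V_j$ in both environments. The vector $V$ has density $\prod_j\varphi(v_j)$ in environment $0$. In environment $i$ it has density $\prod_j\varphi(v_j+\delta_j)$, where $\delta_j=2\epsilon N_{j-1}^i/b$ depends only on $v_1,\dots,v_{j-1}$.

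Let $\mathbb Q$ be the measure obtained by replacing $\delta_j$ with
\[
\delta_j'=\delta_j\,\I[N_1^i+\dots+N_{j-1}^i\le N].
\]
On the event $\{T_i\le N\}$ its density agrees with that of environment $i$, so both give this event the same probability. Since $(N_j^i/b)^2\le N_j^i/b$, we have $\sum_j(\delta_j')^2\le4\epsilon^2N/b$ everywhere. By Lemma~\ref{lem:tv}, the distance between $\mathbb Q$ and the law of $V$ in environment $0$ is at most
\[
\sqrt{\frac{160\,\epsilon^2N}{b}}=\sqrt{\frac{640\,\epsilon R}{(K-1)b}}\le\frac14.
\]
Averaging over the seed gives $\PP_i(T_i\le N)\ge1/2$. Hence $\E_i[T-T_i]\ge T/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For \eqref{eq:lbd}, take
\[
\epsilon=\min\left\{\frac1{64},\ \sqrt{\frac{(K-1)d}{128\cdot10240\,B}}\right\},\qquad b=\Big\lfloor\frac{d}{64\epsilon}\Big\rfloor.
\]
Then $b\ge d$ and $b\ge d/(128\epsilon)$, so Lemmas~\ref{lem:split} and~\ref{lem:miss} apply. In the first case of Lemma~\ref{lem:miss}, $\cR_{0,d}(\pi)\ge\cR_{0,1}(\pi)\ge\epsilon T/8$. In the second, averaging \eqref{eq:regd} over $W$ gives $\cR_{0,d}(\pi)\ge\epsilon T/4$. This proves \eqref{eq:lbd}.

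For \eqref{eq:lbm} we may assume $T\ge16$, since \eqref{eq:classical} covers smaller $T$. Take
\[
b=\min\{\lceil m/2\rceil,\lfloor T/16\rfloor\}\ge\frac m{32},\qquad
\epsilon=\min\Big\{\frac1{64},\ \frac{(K-1)b}{10240\,B}\Big\}.
\]
Then $2b-1\le m$ and $2\epsilon b\le\epsilon T/8$. By Lemma~\ref{lem:miss} and \eqref{eq:regm}, $\cR_{m,1}(\pi)\ge\epsilon T/8$ in both cases.

For \eqref{eq:lbs} we use \cite[Theorem 1]{Gan26}. It states that for every $K$-armed bandit learner and every horizon $n\ge1$, there are oblivious losses $\ell_1,\dots,\ell_n\in[0,1]^K$ on which the expected regret plus the expected number of switches is
\[
\Omega\big(\min\{n,\ K^{1/3}n^{2/3}/\log^{2/3}(2+n/K)\}\big).
\]
Take $n=\lfloor T/m\rfloor$ blocks of length $m$, and give all later rounds zero loss. Call round $t$ \emph{settled} if $a_s=a_t$ for all $\max\{1,t-m\}\le s\le t$. In block $j$, a settled round has loss $\ell_j(a_t)/2$ and any other round has loss $1$. This is an $(m,1)$-adversary.

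All settled rounds of block $j$ use the same arm $z_j$. If there are none, put $z_j=z_{j-1}$; this is well defined because round $1$ is settled. A learner in the $n$-round game can simulate $\pi$ by playing $z_j$ at the first settled round of block $j$, or at the end of the block if there is none. Each switch $z_j\ne z_{j-1}$ requires at least $m$ unsettled rounds between two successive settled rounds. Each unsettled round of a block $j$ costs at least $\ell_j(z_j)/2+1/2$. So the policy regret of $\pi$ is at least $m/2$ times the sum of the simulating learner's regret and number of switches. This gives \eqref{eq:lbs}.
\end{proof}

\begin{corollary}\label{cor:minimax}
For all $d\ge2$ and $0\le m\le d$,
\[
\inf_\pi\cR_{m,d}(\pi)=\Theta\big(\min\{T,(dK)^{1/3}T^{2/3}\}\big).
\]
\end{corollary}
\begin{proof}
Apply \eqref{eq:lbd} with $B=\cR_{0,d}(\pi)$. Then $B\ge cT$ or $B^3\ge c^2dKT^2$, which is the lower bound. The upper bound is trivial if $DK>T$. Otherwise use \eqref{eq:sqrt} with $B=(DKT^2)^{1/3}$, for which $\rho=1$.
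\end{proof}

The last corollary is the precise form of \eqref{eq:frontier}. No learner does substantially better than the family $\pi_B$.

\begin{corollary}
For every learner $\pi$ there is a $B\in[\sqrt{KT},T]$ such that
\[
\cR_{m,d}(\pi_B)\le\cO(\log^4T)\cdot\cR_{m,d}(\pi)\qquad\text{for all }0\le m\le T\text{ and }1\le d\le T.
\]
\end{corollary}
\begin{proof}
Take $B=\max\{\sqrt{KT},\cR_{0,1}(\pi)\}$. By \eqref{eq:classical}, $B\le20\,\cR_{m,d}(\pi)$. We have $\lambda=\cO(\log T)$. So by Theorem~\ref{thm:lower}, each of the other three terms of Theorem~\ref{thm:upper}, capped at $T$, is at most $\cO(\log^4T)\cdot\cR_{m,d}(\pi)$.
\end{proof}

\section{Conclusion}
We determined the minimax regret of $K$-armed bandits with non-oblivious composite anonymous delay up to a constant factor. We also determined, up to logarithmic factors, which guarantees can hold simultaneously when the delay and the memory are unknown. Whether the powers of $\lambda$ in Theorem~\ref{thm:upper} are necessary remains open, as does the exact logarithmic factor in the minimax rate when $m$ is much larger than $d$. Our results concern finitely many arms, and we leave the corresponding trade-off for bandit convex optimization to future work.

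\begin{thebibliography}{KNVM14}
\bibitem[AB09]{AB09} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.
\bibitem[ACFS02]{ACFS02} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.
\bibitem[ADT12]{ADT12} R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. In \emph{ICML}, 2012.
\bibitem[ALNS17]{ALNS17} A. Agarwal, H. Luo, B. Neyshabur, and R. E. Schapire. Corralling a band of bandit algorithms. In \emph{COLT}, 2017.
\bibitem[ALT15]{ALT15} J. Abernethy, C. Lee, and A. Tewari. Fighting bandits with a new kind of smoothness. In \emph{NeurIPS}, 2015.
\bibitem[CDS13]{CDS13} N. Cesa-Bianchi, O. Dekel, and O. Shamir. Online learning with switching costs and other adaptive adversaries. In \emph{NeurIPS}, 2013.
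\bibitem[CGM18]{CGM18} N. Cesa-Bianchi, C. Gentile, and Y. Mansour. Nonstochastic bandits with composite anonymous feedback. In \emph{COLT}, 2018.
\bibitem[DDKP14]{DDKP14} O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. In \emph{STOC}, 2014.
\bibitem[Gan26]{Gan26} C. Gan. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438, 2026.
\bibitem[KNVM14]{KNVM14} T. Koc\'ak, G. Neu, M. Valko, and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. In \emph{NeurIPS}, 2014.
\bibitem[Lat15]{Lat15} T. Lattimore. The Pareto regret frontier for bandits. In \emph{NeurIPS}, 2015.
\bibitem[MZ21]{MZ21} T. V. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. In \emph{NeurIPS}, 2021.
\bibitem[Neu15]{Neu15} G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. In \emph{NeurIPS}, 2015.
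\bibitem[PASG18]{PASG18} C. Pike-Burke, S. Agrawal, C. Szepesv\'ari, and S. Gr\"unew\"alder. Bandits with delayed, aggregated anonymous feedback. In \emph{ICML}, 2018.
\bibitem[PDG22]{PDG22} A. Pacchiano, C. Dann, and C. Gentile. Best of both worlds model selection. arXiv:2206.14912, 2022.
\bibitem[WSZ22]{WSZ22} Z. Wan, X. Sun, and J. Zhang. Bounded memory adversarial bandits with composite anonymous delayed feedback. In \emph{IJCAI}, pages 3501--3507, 2022. arXiv:2204.12764.
\bibitem[WWH21]{WWH21} S. Wang, H. Wang, and L. Huang. Adaptive algorithms for multi-armed bandit with composite and anonymous feedback. In \emph{AAAI}, 2021.
\bibitem[Zha26]{Zha26} M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.
\end{thebibliography}

\appendix
\section*{Appendix}
\section{Proof of Lemma~\ref{lem:box}}
We use mirror descent with the Tsallis regularizer \cite{AB09,ALT15} and implicit exploration \cite{KNVM14,Neu15}. Let $\eta=n^{-1/2}$ and $\gamma=(Kn)^{-1/2}$. The Bregman divergence of $-\frac2\eta\sum_i\sqrt{p_i}$ is
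\[
\mathcal D(u,p)=\frac1\eta\sum_i\frac{(\sqrt{u_i}-\sqrt{p_i})^2}{\sqrt{p_i}}.
\]
Start from the uniform distribution $p_1$. In step $j$, draw $z_j\sim p_j$ and set
\[
\hat v_{j,i}=\frac{v_j(i)\,\I[z_j=i]}{p_{j,i}+\gamma},\qquad
p_{j+1}=\arg\min_p\big\{\langle p,\hat v_j\rangle+\mathcal D(p,p_j)\big\},
\]
where $p$ ranges over the simplex. The minimizer has positive coordinates, since the $i$-th partial derivative tends to $-\infty$ as $p_i\to0$. Let $e_y$ be the point mass at $y$. First-order optimality gives
\[
\langle p_j-e_y,\hat v_j\rangle\le\mathcal D(e_y,p_j)-\mathcal D(e_y,p_{j+1})+\langle p_j-p_{j+1},\hat v_j\rangle-\mathcal D(p_{j+1},p_j).
\]
Put $w_i=\sqrt{p_{j,i}}-\sqrt{p_{j+1,i}}$. Then $p_{j,i}-p_{j+1,i}\le2w_i\sqrt{p_{j,i}}$, so the last two terms together are at most
\[
\sum_i\Big(2w_i\sqrt{p_{j,i}}\,\hat v_{j,i}-\frac{w_i^2}{\eta\sqrt{p_{j,i}}}\Big)\le\eta\sum_ip_{j,i}^{3/2}\hat v_{j,i}^2.
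\]
Also $\mathcal D(e_y,p_1)\le2\sqrt K/\eta$ and $v_j(z_j)=\langle p_j,\hat v_j\rangle+\gamma\sum_i\hat v_{j,i}$. With $S_J=\sum_{j\le J}(\hat v_{j,y}-v_j(y))$, we obtain
\begin{equation}\label{eq:omd}
\max_J\sum_{j\le J}(v_j(z_j)-v_j(y))\le\frac{2\sqrt K}{\eta}+\sum_{j=1}^n\sum_i\big(\eta p_{j,i}^{3/2}\hat v_{j,i}^2+\gamma\hat v_{j,i}\big)+\max_JS_J.
\end{equation}
The double sum has expectation at most $\eta n\sqrt K+\gamma nK=2\sqrt{Kn}$.

For the last term, let $a=\gamma v_j(y)\I[z_j=y]/p_{j,y}$. Then $\gamma\hat v_{j,y}\le a/(1+a)\le\ln(1+a)$. The conditional mean of $e^{\gamma\hat v_{j,y}}$ given the past is therefore at most $1+\gamma v_j(y)\le e^{\gamma v_j(y)}$. So $e^{\gamma S_J}$ is a nonnegative supermartingale that starts at $1$. Ville's inequality gives $\PP(\max_JS_J\ge s)\le e^{-\gamma s}$ for $s\ge0$, and hence $\E[\max_JS_J]\le1/\gamma=\sqrt{Kn}$. The right side of \eqref{eq:omd} thus has expectation at most $5\sqrt{Kn}$. \qed

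\end{document}
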